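\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\G}{\mathbf{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sp}{spec}

\title[Eigenvalues on the indefinite unitary group and cosquares]{Eigenvalues of bi-invariant random matrices on the indefinite unitary group and cosquares}
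\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We compute the joint law of the eigenvalues of any random matrix in $U(N-n,n)$ whose law is invariant on both sides under the maximal compact subgroup. For $n=\lfloor N/2\rfloor$, the same formula governs the cosquare $(A^{\star})^{-1}A$ of any invertible bi-unitarily invariant matrix $A$. Its eigenvalues are distributed as those of the bi-invariant element of $U(N-n,n)$ whose radial part is the spectrum of the product of the $n\times n$ truncations of $AA^{\star}$ and of its inverse. For unitary $A$ this is a theorem of Rains. For Brownian motions started from Haar measure and observed at a fixed time, it extends to eigenvalues a coincidence of radial parts found by Auer, Demni and Gilliers. In this Brownian case, the eigenvalues lying on the unit circle form an explicit Pfaffian point process. We prove that its scaling limit in $U(n,n)$ is universal among bi-invariant laws with uniformly bounded radial parts whose harmonic means converge to a constant larger than one.
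\end{abstract}

\keywords{Indefinite unitary group; Cosquare; Non-compact Jacobi process; Iwasawa decomposition; Pfaffian point process; Universality.}
\maketitle

\section{Introduction}

\subsection{Two Brownian motions and one particle system}
Write $\pi_n$ for the upper-left $n\times n$ corner of a matrix, and attach to a positive definite $N\times N$ matrix $H$ the product
\begin{equation*}
J_n(H):=\pi_n(H)\,\pi_n(H^{-1}),\qquad n\leq N/2 .
\end{equation*}
Its eigenvalues lie in $[1,\infty)$. Auer, Demni and Gilliers \cite{ADG} proved that they evolve as a non-compact Jacobi particle system when $H=GG^{\star}$ and $G$ is Brownian motion on $GL(N,\C)$. Baudoin, Demni and Wang \cite{BDW} had met this system on another group, as the radial part of Brownian motion $U$ on the indefinite unitary group $U(N-n,n)$. The two matrix diffusions are different, and one would like to know how far the coincidence goes.

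The radial part of $\gamma\in U(N-n,n)$ only records its singular values. Its eigenvalues are a finer matter. They are symmetric under $z\mapsto1/\bar z$, and a random number of them lie exactly on the unit circle. We call these \emph{unimodular}. When $\gamma$ is the transfer matrix of one period of a wave guide, they are the propagating modes, whose number is predicted to grow like $\sqrt N$ in the diffusive case \cite{Fau}. In this paper, we determine the law of the eigenvalues of $\gamma$ and show that $J_n$ ties them, too, to a matrix built from $GL(N,\C)$.

\subsection{From singular values to eigenvalues}
On $GL(N,\C)$, Kieburg and K\"osters \cite{KK} expressed the eigenvalue density of a bi-unitarily invariant matrix through its singular value density. The prototype is the Ginibre ensemble, whose eigenvalues are determinantal and have independent moduli \cite{Kos}. Real forms are harder, because the law has one component for each possible number of eigenvalues on the axis of symmetry. Solved examples include the real Ginibre and real spherical ensembles \cite{Ede,FM}, and a Gaussian ensemble on the Lie algebra of $U(N-n,n)$ \cite{KVZ}. The real eigenvalues of large pseudo-Hermitian matrices were studied numerically in \cite{XKLOS}, and were found to lie in a different universality class from those of real matrices.

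On the group $U(n,n)$ itself, Wang and Wolfs \cite{WW} recently developed the theory of the radial parts of bi-invariant matrices. We are not aware of a corresponding theory for eigenvalues. In the language of harmonic analysis, eigenvalue densities are orbital integrals, and those of heat kernels are given by Bismut's formula \cite{Bis}. Our approach needs neither a density nor an orbital integral.

\subsection{Our contributions}
Our first result, Theorem \ref{Law}, is an explicit formula for the joint law of the eigenvalues of \emph{every} bi-invariant random element $\gamma$ of $U(N-n,n)$, deterministic singular values included. Its only input is the law of the lengths produced by the Gram--Schmidt procedure. It yields a simple description of the moduli of the eigenvalues and of the number of unimodular ones (Corollary \ref{Moduli}).

Our second result, Theorem \ref{Cosquare}, is the following identity in law. Let $A\in GL(N,\C)$ be bi-unitarily invariant, let $n=\lfloor N/2\rfloor$, and let $\gamma\in U(N-n,n)$ be bi-invariant with radial part distributed as the spectrum of $J_n(AA^{\star})$. Then
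\begin{equation}\label{Main}
\Sp\big((A^{\star})^{-1}A\big)\ \overset{\rm law}{=}\ \Sp(\gamma).
\end{equation}
The matrix on the left is called the cosquare of $A$. If $A$ is unitary, \eqref{Main} is Rains' theorem \cite{Rai1} that the spectrum of $A^2$ is distributed as the union of the spectra of independent Haar unitaries of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. If $G$ and $U$ start from the Haar measures of the maximal compact subgroups, it says that the cosquare of $G(t)$ and the matrix $U(t/N)$ have the same eigenvalue law at each fixed time.

We then solve the Brownian case with this initial condition, for all $n\leq N/2$. The $n$ largest moduli are the rearrangement of independent variables, and the unimodular eigenvalues form a Pfaffian point process with an explicit kernel (Theorem \ref{Pfaffian}). At time $t/N$, their local limit is the sine process if $n/N\to\kappa\in(0,1/2)$, and an explicit Pfaffian process $\mathcal P$ if $n=\lfloor N/2\rfloor$.

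Finally, we prove that $\mathcal P$ is universal (Theorem \ref{Universality}). Take any bi-invariant laws on $U(n,n)$ with uniformly bounded radial parts whose harmonic means converge in probability to a constant $1+t>1$. There are then about $\sqrt{2N/(\pi t)}$ unimodular eigenvalues, and their local limit is $\mathcal P$. By \eqref{Main}, the same holds for cosquares of even size and bounded condition number, for which the single number $\tr J_n(AA^{\star})^{-1}$ sets the scale.

Several ingredients are borrowed. We count eigenvectors with the coarea argument of Dedieu and Shub \cite{DS}, which was combined with averages of characters in \cite{ACSS}. Proposition \ref{Characters}(iii) is a probabilistic form of Flensted-Jensen's reduction of spherical functions to the complex group \cite{FJ}. The cosquare is the norm map of base change for unitary groups, so \eqref{Main} may be seen as a probabilistic counterpart of the character identities of \cite{Clo}, which we do not use. The passage from a joint law to a Pfaffian kernel follows \cite{TW,Rai2}. Our main observation is that one coarea step, together with the averages of finite-dimensional characters, determines the whole eigenvalue law, and that both are the same in the two models.

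Here is the plan. Section 2 computes the averages of characters, and Section 3 contains the coarea step. Section 4 derives the joint law and the identity \eqref{Main}. Section 5 treats Brownian motion, and Section 6 proves universality.

\section{Iwasawa vectors and averages of characters}

Fix $0\leq n\leq N/2$ and set
\begin{equation*}
d:=N-2n,\qquad j':=N+1-j,\qquad m_j:=\frac{N+1}{2}-j\quad(1\leq j\leq N).
\end{equation*}
Let $\Sigma=\diag(I_{N-n},-I_n)$, $\G=U(N-n,n)=\{\gamma:\gamma^{\star}\Sigma\gamma=\Sigma\}$ and $K=U(N-n)\times U(n)$. The \emph{radial part} of $\gamma\in\G$ is the spectrum $(\lambda_1,\dots,\lambda_n)$ of $ZZ^{\star}$, where $Z$ is the lower-right $n\times n$ block of $\gamma$. Let $(f_j)$ be the standard basis of $\C^N$. By the Cartan decomposition, $\gamma\in K\gamma_0K$, where $\gamma_0$ fixes $f_{n+1},\dots,f_{N-n}$ and acts by
\begin{equation}\label{Cartan}
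\begin{pmatrix}\sqrt{\lambda_j}&\sqrt{\lambda_j-1}\\ \sqrt{\lambda_j-1}&\sqrt{\lambda_j}\end{pmatrix}
\quad\text{on the plane }(f_j,f_{N-n+j}),\quad 1\leq j\leq n .
\end{equation}
A random element of $\G$ is \emph{bi-invariant} if its law is invariant under left and right multiplication by $K$. Such a law is determined by the law of the radial part, which is an arbitrary law on unordered $n$-tuples in $[1,\infty)$. For a random element of $GL(N,\C)$, bi-invariance refers to $U(N)$.

From now on, triangularity refers to the orthonormal basis
\begin{equation*}
e_j=\frac{f_j+f_{N-n+j}}{\sqrt2},\quad e_{j'}=\frac{f_j-f_{N-n+j}}{\sqrt2}\quad(j\leq n),\qquad e_j=f_j\quad(n<j\leq N-n).
\end{equation*}
Every invertible matrix factors uniquely as $uR$, with $u$ unitary and $R$ upper triangular with positive diagonal. For an element of $\G$ this is the Iwasawa decomposition: $u\in K$, $R\in\G$, $R_{j'j'}=1/R_{jj}$, and $R_{jj}=1$ for $n<j\leq N-n$.

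\begin{definition}
The Iwasawa vectors of $\gamma=uR\in\G$ and of $A=uR\in GL(N,\C)$ are given respectively by
\begin{equation*}
a_j(\gamma):=\log R_{jj},\qquad \tilde a_j(A):=\log\big(R_{jj}/R_{j'j'}\big),\qquad 1\leq j\leq n .
\end{equation*}
\end{definition}

Let $\gamma$ be bi-invariant, write $a=a(\gamma)$, and define a measure on $\R^n$ by
\begin{equation}\label{Nu}
\nu(dx):=e^{-2(m_1x_1+\dots+m_nx_n)}\,\mathbb P(a\in dx).
\end{equation}
This measure is \emph{invariant under permutations and sign changes of the coordinates}. Indeed, $(2m_1,\dots,2m_n)$ is the half-sum of the positive restricted roots, counted with multiplicity. For a deterministic radial part, the Fourier transform of $\nu$ is therefore Harish-Chandra's spherical function, which is Weyl invariant in the spectral parameter \cite[Ch.~IV, Theorem 4.3]{Hel}. The general case is a mixture. In particular, if $F$ is even in each variable, then
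\begin{equation}\label{Even}
\E F(a)=\int F(x)\prod_{j=1}^n\cosh(2m_jx_j)\,\nu(dx).
\end{equation}

For integers $\eta_1\geq\dots\geq\eta_N$, let $\varpi_\eta$ be the irreducible rational representation of $GL(N,\C)$ with highest weight $\eta$, and let $\chi_\eta$ be its character. We use an inner product for which $\varpi_\eta$ is unitary on $U(N)$. Call $\eta$ \emph{spherical} if
\begin{equation*}
\eta=(\mu_1,\dots,\mu_n,0,\dots,0,-\mu_n,\dots,-\mu_1)
\end{equation*}
for a partition $\mu$. By the Cartan--Helgason theorem \cite[Ch.~V, Theorem 4.1]{Hel}, the space of $K$-fixed vectors has dimension one if $\eta$ is spherical, and zero otherwise.

\begin{proposition}\label{Characters}
Let $\gamma\in\G$ and $A\in GL(N,\C)$ be bi-invariant, with compactly supported laws in {\rm(i)} and {\rm(ii)}.
\begin{itemize}
\item[(i)] $\E\chi_\eta(\gamma)$ equals $\E e^{2\langle\mu,a(\gamma)\rangle}$ if $\eta$ is spherical, and vanishes otherwise.
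\item[(ii)] If $n=\lfloor N/2\rfloor$, then $\E\chi_\eta((A^{\star})^{-1}A)$ equals $\E e^{2\langle\mu,\tilde a(A)\rangle}$ if $\eta$ is spherical, and vanishes otherwise.
\item[(iii)] If the radial part of $\gamma$ is distributed as the spectrum of $J_n(AA^{\star})$, then $a(\gamma)$ and $\tilde a(A)$ have the same law.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\varpi=\varpi_\eta$, and let $v$ be a unit highest weight vector, so that $\varpi(R)v=\prod_jR_{jj}^{\eta_j}\,v$.

(i) The average of $\varpi$ over $K$ is the projection onto the fixed vectors. This settles the case where $\eta$ is not spherical. Otherwise, let $\xi$ be a unit fixed vector and set $\varphi(g)=\langle\xi,\varpi(g)\xi\rangle$, so that $\E\chi_\eta(\gamma)=\E\varphi(\gamma)$. The Iwasawa decomposition gives
\begin{equation*}
\langle\xi,\varpi(\gamma)v\rangle=e^{2\langle\mu,a(\gamma)\rangle}\langle\xi,v\rangle,\qquad\gamma\in\G .
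\end{equation*}
Since $\varpi$ remains irreducible on the real form $\G$, this forces $\langle\xi,v\rangle\neq0$. By right invariance, the left-hand side has expectation $\E\varphi(\gamma)\,\langle\xi,v\rangle$, and (i) follows.

(ii) Replace $A$ by $AV$, with $V$ an independent Haar unitary. The cosquare becomes $(A^{\star})^{-1}VAV$. The average of $\varpi(V)\otimes\varpi(V)$ vanishes unless $\varpi$ is self-dual, which for $n=\lfloor N/2\rfloor$ means that $\eta$ is spherical.

In that case, the invariant bilinear form is non-degenerate on the line of $K$-fixed vectors, hence it is symmetric. In a suitable orthonormal basis, $\varpi(V)$ is therefore real orthogonal, and $\varpi(g)^{T}=\varpi(g^{-1})$ for all $g$ by analytic continuation. Schur orthogonality gives $\E\tr[X\varpi(V)Y\varpi(V)]=\tr(X^TY)/\dim\varpi$. Consequently,
\begin{equation}\label{Schur}
\E\chi_\eta\big((A^{\star})^{-1}A\big)=\frac{\E\chi_\eta(A^{\star}A)}{\dim\varpi}=\E\|\varpi(AV)v\|^2=\E e^{2\langle\mu,\tilde a(A)\rangle}.
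\end{equation}
The last two equalities hold for every $n\leq N/2$ and every spherical $\eta$.

(iii) By taking mixtures, we may assume that $A$ has deterministic singular values. Let $\mathcal J(g)$ be the product of the lower-right $n\times n$ blocks of $g$ and $g^{-1}$ in the standard basis. On $U(N)$, the function $\varphi$ is bi-invariant under $K$. It is thus a trigonometric polynomial in the principal angles which is symmetric, even and $\pi$-periodic in each of them. Hence it is a symmetric polynomial in their squared cosines, which are the eigenvalues of $\mathcal J(g)$. By analytic continuation, $\varphi(g)$ is this same polynomial in the eigenvalues of $\mathcal J(g)$ for every $g\in GL(N,\C)$.

Now $\mathcal J(\gamma)=ZZ^{\star}$, because $\gamma^{-1}=\Sigma\gamma^{\star}\Sigma$. Also, $H=AA^{\star}$ is invariant in law under unitary conjugation, so $\mathcal J(H)$ is distributed as $J_n(H)$. Therefore
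\begin{equation*}
\E e^{2\langle\mu,a(\gamma)\rangle}=\E\varphi(\gamma)=\E\varphi(H)=\frac{\E\chi_\eta(H)}{\dim\varpi}=\E e^{2\langle\mu,\tilde a(A)\rangle}.
\end{equation*}
As $\mu$ runs over partitions, these are all the joint moments of the bounded variables $e^{2(a_1+\dots+a_j)}$, $1\leq j\leq n$. They determine the law.
\end{proof}

We now specify the two Brownian motions. Let $dG=G\circ d\mathcal Z$, where $\mathcal Z$ has independent complex Brownian entries of variance $t/N$. Let $dU=U\circ d\mathcal S$, where $\mathcal S$ takes values in the Lie algebra of $\G$. Its upper-right block $\mathcal B$ has independent complex Brownian entries of variance $2s$ at time $s$. Its diagonal blocks are unitarily invariant skew-Hermitian Brownian motions, and the three blocks are independent. \emph{Throughout, $G(0)$ and $U(0)$ are Haar distributed on $U(N)$ and $K$ respectively, independently of the noise.} Both $G(t)$ and $U(s)$ are then bi-invariant. The next lemma is classical (see \cite{Liao}), and we include a proof to fix the constants.

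\begin{lemma}\label{Gaussian}
Both $a(U(s))$ and $\tilde a(G(Ns))$ have independent Gaussian coordinates, with means $2m_js$ and variance $s$.
\end{lemma}

\begin{proof}
Let $X$ be either process and $W$ its driving noise. At a fixed time, $X^{\star}$ is distributed as $X$, so we write $X^{\star}=uR$ and $v_j=ue_j$. Apply It\^o's formula to $R_{11}\cdots R_{jj}=\|X^{\star}e_1\wedge\dots\wedge X^{\star}e_j\|$. The martingale part of $d\log R_{jj}$ is $\operatorname{Re}\langle v_j,dW\,v_j\rangle$. The drift depends only on $u$, and it is constant because the noise is invariant under conjugation by the compact subgroup.

For $G$, these martingales are independent Brownian motions of variance $t/(2N)$. For $U$ and $j\leq n$, we have $v_j=(x_j,y_j)/\sqrt2$ with orthonormal families $(x_j)$ and $(y_j)$. The martingales are then $\int\operatorname{Re}\langle x_j,d\mathcal B\,y_j\rangle$, which are independent Brownian motions of variance $s$. Thus both vectors have independent Gaussian coordinates of variance $s$. The evenness of \eqref{Nu}, which applies to $\tilde a$ by Proposition \ref{Characters}(iii), determines the means.
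\end{proof}

\section{Removing a pair of eigenvalues}

In this section and the next, $\Gamma$ and $a$ denote either of the following:
\begin{itemize}
\item[(U)] a bi-invariant $\gamma\in\G$ and the vector $a(\gamma)$, with any $n\leq N/2$;
\item[(C)] the cosquare of a bi-invariant $A\in GL(N,\C)$ and the vector $\tilde a(A)$, with $n=\lfloor N/2\rfloor$.
\end{itemize}
In both models, \eqref{Nu} defines a measure $\nu$ which is invariant under permutations and sign changes. In both, $\Gamma$ is similar to $(\Gamma^{\star})^{-1}$, so its spectrum is symmetric under $z\mapsto1/\bar z$.

The spectrum is also almost surely simple. Indeed, given the singular values, it is distributed as that of $k\gamma_0$, or of the cosquare of $kh$ with $h$ positive diagonal, where $k$ is Haar distributed on $K$ or on $U(N)$. The discriminant is real analytic on this connected group, and it does not vanish at a generic diagonal $k$.

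The following lemma is the coarea argument of \cite{DS}. All its integrals are taken against invariant probability measures.

\begin{lemma}\label{Coarea}
Let a compact Lie group $\mathcal K$ act transitively on a manifold $X$, and let $T:X\to X$ be smooth. For every measurable $\Psi\geq0$,
\begin{equation*}
\int_{\mathcal K}\sum_{x:\,kTx=x}\Psi(k,x)\,dk=\int_X\int_{\{k:\,kTx=x\}}\Psi(k,x)\,\big|\det\big(I-d_x(kT)\big)\big|\,dk\,dx .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $o\in X$, with stabilizer $\mathcal K_o$. Give $\mathcal K$ a bi-invariant metric and $X$ the quotient metric, so that $\operatorname{vol}\mathcal K=\operatorname{vol}X\cdot\operatorname{vol}\mathcal K_o$. Locally, choose smooth maps $c_1,c_2:X\to\mathcal K$ with $c_1(x)o=x$ and $c_2(x)o=Tx$. The solutions of $kTx=x$ are then $k=\Phi(x,l):=c_1(x)\,l\,c_2(x)^{-1}$, with $l\in\mathcal K_o$.

Fix $x_0$ and put $y=Tx_0$. The map $\Phi(x_0,\cdot)$ is an isometry onto a fibre of the Riemannian submersion $k\mapsto ky$. Differentiating $\Phi(x,l)Tx=x$ shows that $x\mapsto\Phi(x,l)y$ has derivative $I-d_{x_0}(kT)$ at $x_0$. The Jacobian of $\Phi$ is therefore $|\det(I-d_{x_0}(kT))|$, and the area formula concludes the proof.
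\end{proof}

\begin{proposition}\label{Recursion}
Let $n\geq1$. One can define a matrix $\Gamma'$ which, conditionally on $a_1$, follows the same model as $\Gamma$, with parameters $(N-2,n-1)$ and Iwasawa vector $(a_2,\dots,a_n)$, and which has the following property. Let $\zeta=e^{a_1+i\alpha}$, with $\alpha$ uniform and independent of $(a,\Gamma')$. Then, for every measurable $F\geq0$,
\begin{equation}\label{Rec}
\E\sum_{\substack{z\in\Sp\Gamma\\|z|>1}}F(z,\Sp\Gamma)
=\E\Big[\mathbf 1_{a_1>0}\,F\big(\zeta,\{\zeta,1/\bar\zeta\}\cup\Sp\Gamma'\big)\,(1-e^{-2a_1})\,\big|\det(I-\Gamma'/\zeta)\big|^2\Big].
\end{equation}
\end{proposition}

\begin{proof}
Write $\gamma$, or $A$, as $uR$, and let $R'$ be the block of $R$ on $e_2,\dots,e_{N-1}$. Let $k'$ be an independent Haar element of the compact subgroup of the smaller model. Multiplying $uR$ on the right by $\diag(1,k'',1)$, with $k''$ in that subgroup, leaves $R_{11}$ and $R_{NN}$ unchanged and replaces $R'$ by the triangular factor of $R'k''$. Hence $k'R'$ is bi-invariant conditionally on $a_1$, and its Iwasawa vector is $(a_2,\dots,a_n)$. We let $\Gamma'$ be $k'R'$ in model (U), and the cosquare of $k'R'$ in model (C).

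In each model we apply Lemma \ref{Coarea} and then take expectations. By invariance under conjugation, the expectation of the inner integral does not depend on $x$, so we may evaluate it at one point $o$.

\emph{Model} (U). Let $X$ be the manifold of $\Sigma$-isotropic lines, $\mathcal K=K$, $T=\gamma$ and $o=\C e_1$. An eigenvector whose eigenvalue is not unimodular is isotropic, so the left-hand side of \eqref{Rec} is a sum over fixed points. The matrices $k\gamma$ which fix $o$ are the $\diag(e^{i\alpha},k',e^{i\alpha})R$. They are block triangular, with diagonal blocks $\zeta$, $\Gamma'$ and $1/\bar\zeta$.

Write the lines near $o$ as $\C(e_1+w+ce_N)$. The tangent space of $X$ consists of the pairs $(w,c)\in\C^{N-2}\times i\R$. On it, the derivative is block triangular, with blocks $w\mapsto\Gamma'w/\zeta$ and $c\mapsto c/|\zeta|^2$. This gives the Jacobian in \eqref{Rec}.

\emph{Model} (C). Let $X$ be the manifold of pairs $(x,y)$ of orthogonal lines, $\mathcal K=U(N)$, $o=(\C e_1,\C e_N)$ and
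\begin{equation*}
T_A(x,y):=\big((A^{\star})^{-1}y,\,Ax\big).
\end{equation*}
Then $kT_A=T_{kA}$, and the fixed points of $T_A$ correspond to the eigenlines $x$ of the cosquare such that $x\perp Ax$. If $Av=zA^{\star}v$, then $v^{\star}Av=z\,\overline{v^{\star}Av}$, so this orthogonality is automatic when $|z|\neq1$.

Let $\omega$ be the permutation matrix which exchanges $e_1$ and $e_N$. Since $T_Ro=\omega o$, the matrices $B=kA$ with $T_Bo=o$ are the $\diag(e^{i\alpha_1},k',e^{i\alpha_2})\,\omega R$. Their cosquare $C$ is block upper triangular, with diagonal blocks $\zeta$, $\Gamma'$ and $1/\bar\zeta$, where $\alpha=\alpha_1+\alpha_2$. Indeed, the first two blocks are found by applying $C$ to $e_1,\dots,e_{N-1}$, and the last one from $\det C=\det B/\overline{\det B}$.

Identify $X$ with the complex manifold of flags $x\subset y^{\perp}$. Then $T_B$ is antiholomorphic, and $T_B^2$ is the usual action of $C$ on flags. The derivative $L$ of $T_B$ at $o$ is antilinear, so multiplication by $i$ conjugates $I-L$ to $I+L$. It follows that $|\det_{\R}(I-L)|=|\det_{\C}(I-L^2)|$. The eigenvalues of $L^2$ are $|\zeta|^{-2}$ and the numbers $w/\zeta$ and $1/(\bar\zeta w)$ for $w\in\Sp\Gamma'$. Since $\Sp\Gamma'$ is symmetric under $w\mapsto1/\bar w$, we get the same Jacobian as before.
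\end{proof}

\section{The joint law of the eigenvalues}

We write the eigenvalues as $e^{i\theta_j}$ with complex angles. Real angles are integrated over $(-\pi,\pi]$. Let $\M=\mathbb Z+(N+1)/2$, let $\psi_m(\theta)=e^{im\theta}$ for $m\in\M$, and set
\begin{equation*}
\Delta(\theta):=\det\big[\psi_{m_k}(\theta_j)\big]_{j,k=1}^N=\prod_{j<k}2i\sin\frac{\theta_j-\theta_k}{2}.
\end{equation*}
For $x\in\R$, define
\begin{equation*}
\varkappa_x(\theta):=\frac{-i\sin(\theta/2)}{\sinh^2x+\sin^2(\theta/2)}\times
\begin{cases}\cosh x,&N\text{ even},\\ \cos(\theta/2),&N\text{ odd}.\end{cases}
\end{equation*}
We have $|\varkappa_x(\theta)\sin(\theta/2)|\leq1$. For $x\neq0$, summing geometric series gives
\begin{equation}\label{Fourier}
\varkappa_x(\theta)=\sum_{m\in\M}\sgn(m)\,e^{-2|mx|}\,e^{-im\theta}.
\end{equation}
A pair of eigenvalues will be weighted by $\omega_x=\omega_x^{\rm on}+\omega_x^{\rm off}$, where
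\begin{equation*}
\int F\,d\omega^{\rm on}_x:=\frac1{8\pi^2}\iint F(\alpha,\beta)\,\varkappa_x(\alpha-\beta)\,d\alpha\,d\beta,\qquad
\int F\,d\omega^{\rm off}_x:=\frac1{4\pi}\int F(\alpha-i|x|,\alpha+i|x|)\,d\alpha .
\end{equation*}
The first part puts both eigenvalues on the unit circle, and the second one puts them at $e^{i\alpha\pm|x|}$. Let $(\psi_m\wedge\psi_p)(\alpha,\beta)=\psi_m(\alpha)\psi_p(\beta)-\psi_p(\alpha)\psi_m(\beta)$. Then
\begin{equation}\label{Pair}
\int\psi_m\wedge\psi_p\,d\omega_x^{\rm on}=\delta_{m,-p}\sgn(m)\,e^{-2|mx|},\qquad
\int\psi_m\wedge\psi_p\,d\omega_x^{\rm off}=\delta_{m,-p}\sinh(2m|x|),
\end{equation}
the case $x=0$ following by dominated convergence. The two terms add up to $\delta_{m,-p}\sgn(m)\cosh(2mx)$.

\begin{theorem}\label{Law}
In both models {\rm(U)} and {\rm(C)}, for every bounded symmetric measurable function $F$,
\begin{equation}\label{Formula}
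\E F(\Sp\Gamma)=\frac1{n!}\int\nu(dx)\int F(e^{i\theta_1},\dots,e^{i\theta_N})\,\Delta(\theta)\prod_{j=1}^n\omega_{x_j}(d\theta_j,d\theta_{j'})\prod_{j=n+1}^{N-n}e^{-im_j\theta_j}\frac{d\theta_j}{2\pi}.
\end{equation}
The integral converges absolutely.
\end{theorem}

\begin{proof}
\emph{Convergence.} The factor $\sin((\theta_j-\theta_{j'})/2)$ of $\Delta$ absorbs $\varkappa_{x_j}$. Bound every other factor by $2e^{|\operatorname{Im}(\theta_j-\theta_k)|/2}$. The inner integral then has total variation at most $C_N\exp(2\sum_jm_jx_j^*)$, where $x^*$ is the decreasing rearrangement of $(|x_j|)$. By \eqref{Nu} and the symmetry of $\nu$, the integral of this bound is at most $2^nn!\,C_N$.

The right-hand side of \eqref{Formula} is thus a complex measure $\mathfrak m$ on spectra symmetric under $z\mapsto1/\bar z$. It has uniformly bounded total variation and depends linearly on the law of the matrix. By taking mixtures, we may assume that this law has compact support. We argue by induction on $n$.

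\emph{Characters.} Take $F=\chi_\eta$. By Weyl's formula, $F\Delta=\det[\psi_{\ell_k}(\theta_j)]$ with $\ell_k=\eta_k+m_k$. Expand this determinant along the pairs of variables $(\theta_j,\theta_{j'})$ and the $d$ remaining variables, and use \eqref{Pair}. The integral vanishes unless the $\ell_k$ consist of $m_{n+1},\dots,m_{N-n}$ and of $n$ pairs of opposite numbers. This happens exactly when $\eta$ is spherical. Permuting pairs produces no sign, so in that case
\begin{equation*}
\int\chi_\eta\,d\mathfrak m=\frac1{n!}\int\sum_{\varsigma\in\mathfrak S_n}\prod_{j=1}^n\cosh(2\ell_{\varsigma(j)}x_j)\,\nu(dx)=\int e^{2(\ell_1x_1+\dots+\ell_nx_n)}\,\nu(dx)=\E e^{2\langle\mu,a\rangle}.
\end{equation*}
By Proposition \ref{Characters}, every $\chi_\eta$ has the same integral against $\mathfrak m$ and against the law of $\Sp\Gamma$.

\emph{Eigenvalues off the circle.} Let $n\geq1$, and integrate $\sum_{|z|>1}F(z,\cdot)$ against $\mathfrak m$, with $F\geq0$ bounded. An eigenvalue of modulus larger than one can only come from a factor $\omega_{x_j}^{\rm off}$ with $x_j\neq0$. By symmetry, we may take $j=1$ and $x_1>0$ and multiply by $2n$. Then $\theta_1=\alpha-ix_1$ and $\theta_N=\alpha+ix_1$. With $\zeta=e^{i\theta_1}$ and $w_j=e^{i\theta_j}$, we have
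\begin{align*}
\Delta(\theta)&=2\sinh(x_1)\prod_{j=2}^{N-1}\Big[e^{x_1}\Big(1-\frac{w_j}{\zeta}\Big)\Big(1-\frac1{\bar\zeta w_j}\Big)\Big]\,\Delta(\theta_2,\dots,\theta_{N-1})\\
&=e^{2m_1x_1}\,(1-e^{-2x_1})\prod_{j=2}^{N-1}\Big|1-\frac{w_j}{\zeta}\Big|^2\,\Delta(\theta_2,\dots,\theta_{N-1}),
\end{align*}
because $(w_j)_{2\leq j\leq N-1}$ is symmetric under $w\mapsto1/\bar w$.

The model with parameters $(N-2,n-1)$ has the same weights $\omega_x$, and its exponents are $m_2,\dots,m_{N-1}$. Hence $e^{2m_1x_1}\nu(dx)$ is $\mathbb P(a_1\in dx_1)$ times the measure \eqref{Nu} of $\Gamma'$ given $a_1=x_1$. The numerical factor is $2n/(4\pi\,n!)=1/(2\pi\,(n-1)!)$. By the induction hypothesis, applied to $\Gamma'$ given $a_1$, we obtain exactly the right-hand side of \eqref{Rec}.

\emph{Conclusion.} Let $\mathfrak d$ be the difference between $\mathfrak m$ and the law of $\Sp\Gamma$. In the last step, take $F(z,w)=F_0(w)/\#\{j:|w_j|>1\}$ with $F_0$ arbitrary. This shows that $\mathfrak d$ is carried by the spectra contained in the unit circle, which is also trivially true when $n=0$. On that compact set, the characters span a dense subspace of the continuous functions. They are annihilated by $\mathfrak d$, so $\mathfrak d=0$.
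\end{proof}

The right-hand side of \eqref{Formula} involves only the law of $a$, and not the model. Combining this with Proposition \ref{Characters}(iii) and Lemma \ref{Gaussian}, we obtain the announced identity.

\begin{theorem}\label{Cosquare}
Let $A\in GL(N,\C)$ be bi-invariant and let $n=\lfloor N/2\rfloor$. Let $\gamma\in U(N-n,n)$ be bi-invariant, with radial part distributed as the spectrum of $J_n(AA^{\star})$. Then $(A^{\star})^{-1}A$ and $\gamma$ have the same joint law of eigenvalues. The same is true of $(G(t)^{\star})^{-1}G(t)$ and $U(t/N)$, started from Haar measure, for each $t\geq0$.
\end{theorem}

\begin{remark}
In both groups, the Iwasawa vector of a product of independent bi-invariant matrices is distributed as the sum of their Iwasawa vectors. Hence the identity passes to products: if independent $A_1,\dots,A_k$ correspond to independent $\gamma_1,\dots,\gamma_k$, then the cosquare of $A_1\cdots A_k$ has the eigenvalue law of $\gamma_1\cdots\gamma_k$.
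\end{remark}

Integrating out the angles gives an analogue of Kostlan's theorem.

\begin{corollary}\label{Moduli}
In either model, let $\epsilon_1,\dots,\epsilon_n\in\{0,1\}$ be conditionally independent given $a$, with $\mathbb P(\epsilon_j=1\mid a)=\tanh(2m_j|a_j|)$. The logarithms of the $n$ largest moduli of the eigenvalues of $\Gamma$ are distributed as the decreasing rearrangement of $(\epsilon_j|a_j|)_{j\leq n}$. In particular, the number $\mathcal N$ of unimodular eigenvalues is distributed as $d+2\sum_j(1-\epsilon_j)$.
\end{corollary}

\begin{proof}
Let $F$ be a symmetric function of these $n$ logarithms. In \eqref{Formula}, split each $\omega_{x_j}$ into its two parts, expand $\Delta$ and use \eqref{Pair}. By the symmetry of $\nu$, the result is
\begin{equation*}
\int\nu(dx)\sum_{\epsilon\in\{0,1\}^n}F(\epsilon_1|x_1|,\dots,\epsilon_n|x_n|)\prod_{j:\,\epsilon_j=0}e^{-2m_j|x_j|}\prod_{j:\,\epsilon_j=1}\sinh(2m_j|x_j|).
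\end{equation*}
Now apply \eqref{Even} and the identity $e^{-y}\sech y=1-\tanh y$.
\end{proof}

\section{Brownian motion and its unimodular eigenvalues}

Fix $s>0$ and set
\begin{equation*}
c_m:=e^{2sm^2},\qquad q_m:=\erfc\big(|m|\sqrt{2s}\big),\qquad b_m:=c_mq_m .
\end{equation*}
For $\Gamma=U(s)$, the variables $\epsilon_j|a_j|$ of Corollary \ref{Moduli} are independent by Lemma \ref{Gaussian}. If $p_j$ is the density of $a_j$, then $\epsilon_j|a_j|$ has density $p_j(x)-p_j(-x)$ on $(0,\infty)$ and an atom of mass $q_{m_j}$ at zero. This is the law at time $s$ of a real Brownian motion started at $2m_js$ and absorbed at zero. Thus
\begin{equation}\label{Count}
\E z^{\mathcal N}=z^d\prod_{j=1}^n\big(1-q_{m_j}+q_{m_j}z^2\big).
\end{equation}

\subsection{The correlation kernel}
With all sums over $m\in\M$, define
\begin{align*}
\mathsf S(\theta)&:=\frac1{2\pi}\sum_{|m|<d/2}e^{im\theta}+\frac1\pi\sum_{d/2<m<N/2}q_m\cos m\theta,
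\qquad\quad \mathsf D(\theta):=\frac1\pi\sum_{d/2<m<N/2}\frac{\sin m\theta}{c_m},\\
\mathsf I(\theta)&:=\frac1\pi\sum_{0<m<d/2}(c_m-b_m)\sin m\theta+\frac1\pi\sum_{d/2<m<N/2}b_m(1-q_m)\sin m\theta+\frac1\pi\sum_{m>N/2}b_m\sin m\theta .
\end{align*}
The last series converges because $b_m$ decreases to zero.

\begin{theorem}\label{Pfaffian}
Let $U$ start from the Haar measure of $K$. The angles of the unimodular eigenvalues of $U(s)$ form a Pfaffian point process, whose $k$-point correlation function is
\begin{equation}\label{Kernel}
\Pf\left[\begin{pmatrix}\mathsf D(\theta_i-\theta_j)&\mathsf S(\theta_i-\theta_j)\\-\mathsf S(\theta_i-\theta_j)&-\mathsf I(\theta_i-\theta_j)\end{pmatrix}\right]_{i,j=1}^k .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{Gaussian}, $\nu$ is a multiple of $\mathfrak g^{\otimes n}$, where $\mathfrak g$ is the centred Gaussian law of variance $s$. We have $\int\cosh(2mx)\,\mathfrak g(dx)=c_m$ and $\int e^{-2|mx|}\,\mathfrak g(dx)=b_m$. Put
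\begin{equation}\label{Eps}
\mathcal E(\theta):=\frac1{4\pi^2}\int\varkappa_x(\theta)\,\mathfrak g(dx)=-\frac{i}{2\pi^2}\sum_{m>0}b_m\sin m\theta .
\end{equation}
Since $\int|\varkappa_x(\theta)|\,dx\leq\pi$, we have $|\mathcal E|\leq Cs^{-1/2}$.

Let $\phi$ be a bounded function on the unit circle, extended by zero elsewhere, and take $F=\prod_j(1+\phi(\theta_j))$ in \eqref{Formula}. By de Bruijn's formula \cite{dB}, $\E F$ is proportional to the Pfaffian of a bordered matrix of size $N+d$. Its main block has entries
\begin{equation*}
\int\mathfrak g(dx)\int(1+\phi)\psi_m\wedge(1+\phi)\psi_p\,d\omega_x,\qquad |m|,|p|<N/2,
\end{equation*}
and its border has entries $\frac1{2\pi}\int(1+\phi)\psi_m\psi_{-p}$, with $|m|<N/2$ and $|p|<d/2$. Let $M$ be this matrix for $\phi=0$, and introduce the column vectors
\begin{equation*}
\mathbf u=\big((\psi_m)_{|m|<N/2}\,;\,0\big),\qquad
\mathbf v=\frac1{2\pi}\big((-\sgn(m)b_m\psi_m)_{|m|<N/2}\,;\,(\psi_{-p})_{|p|<d/2}\big).
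\end{equation*}
Expanding in $\phi$, and writing $\mu(d\alpha)=\phi(\alpha)\,d\alpha$, we get
\begin{equation}\label{Ratio}
\E F=\frac1{\Pf M}\Pf\Big(M+\int(\mathbf u\mathbf v^T-\mathbf v\mathbf u^T)\,d\mu+\iint\mathbf u(\alpha)\,\mathcal E(\alpha-\beta)\,\mathbf u(\beta)^T\mu(d\alpha)\mu(d\beta)\Big).
\end{equation}
As in \cite{TW,Rai2}, the right-hand side equals $\sum_k\frac1{k!}\int\Pf[\mathsf K(\alpha_i,\alpha_j)]\,d\mu^{\otimes k}$, where $W=-M^{-1}$ and
\begin{equation*}
\mathsf K(\alpha,\beta)=\begin{pmatrix}\mathbf u(\alpha)^TW\mathbf u(\beta)&\mathbf u(\alpha)^TW\mathbf v(\beta)\\ \mathbf v(\alpha)^TW\mathbf u(\beta)&\mathbf v(\alpha)^TW\mathbf v(\beta)-\mathcal E(\alpha-\beta)\end{pmatrix}.
\end{equation*}
Let us recall why. In each degree, both sides are integrals of bounded kernels, so it is enough to treat a finitely supported $\mu$. Let $\Phi$ be the diagonal matrix of its weights, and let the rows of $X$ be the values of $\mathbf u^T$ and then of $\mathbf v^T$ on its support. The matrix in \eqref{Ratio} is $M+X^TBX$, where
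\begin{equation*}
B=\begin{pmatrix}\Phi\mathcal E\Phi&\Phi\\-\Phi&0\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}0&-\Phi^{-1}\\ \Phi^{-1}&\mathcal E\end{pmatrix}.
\end{equation*}
The square of \eqref{Ratio} is thus $(\det\Phi)^2\det(XWX^T-B^{-1})$. Taking square roots and expanding the Pfaffian in principal minors gives the claim, the sign being fixed at $\mu=0$.

It remains to compute $\mathsf K$. By \eqref{Pair}, the main block of $M$ has entries $\delta_{m,-p}\sgn(m)c_m$. Hence $W_{m,-m}=\sgn(m)/c_m$ for $|m|>d/2$. The remaining indices form a block
\begin{equation*}
\begin{pmatrix}M_0&I_d\\-I_d&0\end{pmatrix}\ \text{of }M,\qquad\text{which gives the block}\qquad\begin{pmatrix}0&I_d\\-I_d&-M_0\end{pmatrix}\ \text{of }W .
\end{equation*}
With $\theta=\alpha-\beta$, this yields $\mathsf K_{11}=2\pi i\,\mathsf D(\theta)$, $\mathsf K_{12}=-\mathsf K_{21}=\mathsf S(\theta)$ and
\begin{equation*}
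\mathsf K_{22}=\frac{i}{2\pi^2}\Big(\sum_{0<m<d/2}(c_m-2b_m)\sin m\theta-\sum_{d/2<m<N/2}b_mq_m\sin m\theta\Big)-\mathcal E(\theta)=\frac{i}{2\pi}\,\mathsf I(\theta).
\end{equation*}
Dividing $\mathsf K_{11}$ and multiplying $\mathsf K_{22}$ by the same constant does not change the Pfaffians. The constant $2\pi i$ gives \eqref{Kernel}.
\end{proof}

\subsection{Scaling limits}
Let $\mathcal P$ be the Pfaffian point process on $\R$ obtained from \eqref{Kernel} with the functions
\begin{gather*}
\mathsf S_\infty(x)=\frac1\pi\int_0^\infty\erfc(k/\sqrt2)\cos(kx)\,dk,\qquad
\mathsf D_\infty(x)=\frac1\pi\int_0^\infty e^{-k^2/2}\sin(kx)\,dk,\\
\mathsf I_\infty(x)=\frac1\pi\int_0^\infty e^{k^2/2}\erfc(k/\sqrt2)\erf(k/\sqrt2)\sin(kx)\,dk ,
\end{gather*}
the last integral being improper. The existence of $\mathcal P$ is part of the next statement.

\begin{corollary}\label{Limits}
Let $N\to\infty$, and consider the angles of the unimodular eigenvalues of $U(s)$, started from Haar measure.
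\begin{itemize}
\item[(i)] If $n=\lfloor N/2\rfloor$, $s\to0$ and $N^2s\to\infty$, then the angles divided by $2\sqrt s$ converge in law to $\mathcal P$. Moreover, $\E\mathcal N\sim\sqrt{2/(\pi s)}$ and $\operatorname{Var}\mathcal N/\E\mathcal N\to2\sqrt2-2$.
\item[(ii)] If $n/N\to\kappa\in(0,1/2)$ and $s=t/N$ with $t>0$ fixed, then the angles multiplied by $d/(2\pi)$ converge in law to the sine process of unit intensity.
\end{itemize}
\end{corollary}

\begin{proof}
In each case, we show that the rescaled kernel converges boundedly and pointwise. By Hadamard's inequality, the $k$-point functions are then bounded by $C^kk^{k/2}$, and their convergence implies convergence in law.

(i) Let $\sigma=2\sqrt s$. The functions $\sigma\mathsf S(\sigma x)$, $\sigma\mathsf D(\sigma x)$ and $\sigma\sum_{0<m<N/2}b_mq_m\sin(m\sigma x)$ are Riemann sums of functions with Gaussian decay. The remaining part of $\pi\sigma\mathsf I(\sigma x)$ is $\sigma\sum_{m>0}b_m\sin(m\sigma x)$. By \eqref{Eps}, it is uniformly bounded and converges to
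\begin{equation*}
\E\frac{x}{x^2+Y^2}=\int_0^\infty\E e^{-k|Y|}\sin(kx)\,dk,
\end{equation*}
where $Y$ is a standard Gaussian variable and $\E e^{-k|Y|}=e^{k^2/2}\erfc(k/\sqrt2)$. The statements on $\mathcal N$ follow from \eqref{Count}, together with $\int_0^\infty\erfc=1/\sqrt\pi$ and $\int_0^\infty\erfc^2=(2-\sqrt2)/\sqrt\pi$.

(ii) The second sum in $\mathsf S$ is exponentially small, and the first one gives the sine kernel. Since $2sm_n\to t(1-2\kappa)>0$ and $c_{m_n}$ grows exponentially, comparison with geometric series gives $|\mathsf D|\leq C/c_{m_n}$ and $|\mathsf I|\leq Cc_{m_n}$. Multiply $\mathsf D$ and divide $\mathsf I$ by $c_{m_n}$. Both entries are then $O(1/d)$ after rescaling.
\end{proof}

\begin{remark}
The constant $2\sqrt2-2=0.828\ldots$ agrees with the spectral compressibility $0.83$ found numerically in \cite[Table I]{XKLOS} for the real eigenvalues of complex pseudo-Hermitian matrices.
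\end{remark}

\section{Universality in the large-size limit}

In this section $N=2n$. For a general bi-invariant law, $\nu$ need not be a product measure, and the proof of Theorem \ref{Pfaffian} breaks down. Nevertheless, the $k$-point correlations involve at most $k$ coordinates of $a$ at a time, and this is enough to pass to the limit.

\begin{theorem}\label{Universality}
Let $\gamma_n\in U(n,n)$ be bi-invariant, with radial part $(\lambda_1,\dots,\lambda_n)$. Assume that, for some constants $L$ and $t>0$,
\begin{equation*}
\max_j\lambda_j\leq L,\qquad\frac1n\sum_{j=1}^n\frac1{\lambda_j}\longrightarrow\frac1{1+t}\quad\text{in probability}.
\end{equation*}
Then the angles of the unimodular eigenvalues of $\gamma_n$, divided by $2\sqrt{t/N}$, converge in law to $\mathcal P$, and $\mathcal N/\sqrt N\to\sqrt{2/(\pi t)}$ in probability.

The same conclusions hold for the cosquares of bi-invariant matrices $A_n\in GL(2n,\C)$, provided that $\|A_n\|\,\|A_n^{-1}\|\leq L$ and $\frac1n\tr J_n(A_nA_n^{\star})^{-1}\to1/(1+t)$ in probability.
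\end{theorem}

The second part follows from the first one and Theorem \ref{Cosquare}. For the first part, we condition on the radial part and pass to almost surely convergent subsequences. We may thus assume that the radial parts are deterministic. Set $s=t/N$ and $\sigma=2\sqrt s$. The positive constants $c$ and $C$ below do not depend on $n$ or $j$.

\begin{lemma}\label{CLT}
Let $a=a(\gamma_n)$.
\begin{itemize}
\item[(i)] Fix $l$ and $r$. For any sets $\mathcal A$ of $l$ indices $j\leq n$ with $\sigma m_j\leq r$, the vector $\big((a_j-2m_js)/\sqrt s\big)_{j\in\mathcal A}$ converges in law to a standard Gaussian vector.
\item[(ii)] For large $n$ and all $j\leq n$, we have $\E\sech(2m_ja_j)\leq Ce^{-c\sigma^2m_j^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{Cartan}, we may write $\gamma_n=k\gamma_0\diag(u_1,u_2)$, with $k\in K$ and independent Haar unitaries $u_1,u_2$. Let $\Lambda=\diag(\lambda_j)$, and let $Q$ be the Gram matrix of $\gamma_ne_1,\dots,\gamma_ne_n$. Its spectrum lies in $[1/(4L),4L]$. The two halves of an isotropic vector have the same norm, so
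\begin{equation*}
Q=\big(\sqrt\Lambda\,u_1+\sqrt{\Lambda-I}\,u_2\big)^{\star}\big(\sqrt\Lambda\,u_1+\sqrt{\Lambda-I}\,u_2\big).
\end{equation*}
With $\rho=u_1^{\star}\sqrt{I-\Lambda^{-1}}\,u_2$, which satisfies $\|\rho\|^2\leq1-1/L$, this gives
\begin{equation*}
Q^{-1}=(I+\rho)^{-1}(I-\rho\rho^{\star})(I+\rho^{\star})^{-1}=I+\sum_{p\geq1}\big((-\rho)^p+(-\rho^{\star})^p\big).
\end{equation*}

Put $Y_j=\pi_j(Q)^{-1}$, and let $\tau_j$ and $V_j$ be the mean and the variance of its $j$ eigenvalues. The law of $\rho$ is invariant under multiplication by phases, so $\E\tau_n=1$. Every limit of $\rho$ in $\star$-distribution is $R$-diagonal \cite[Lectures 15 and 23]{NS}. Hence
\begin{equation*}
\frac1n\tr\big[\rho^p(\rho^{\star})^{p'}\big]\to\delta_{pp'}\Big(\frac t{1+t}\Big)^p,\qquad\text{and}\qquad V_n\to2\sum_{p\geq1}\Big(\frac t{1+t}\Big)^p=2t,
\end{equation*}
in probability. By interlacing, $|V_j-V_n|+|\tau_j-\tau_n|\leq C(n-j)/n$ for $j\geq n/2$.

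We also use concentration of measure \cite[Theorem 5.17]{Mec}. A function of $(u_1,u_2)$ which is $\ell$-Lipschitz for the Hilbert--Schmidt norm deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2/\ell^2}$. This applies to $a_j$ with $\ell=C$, since
\begin{equation*}
e^{-2a_j}=\frac{\det\pi_{j-1}(Q)}{\det\pi_j(Q)}=(Y_j)_{jj}.
\end{equation*}
It applies to $\tau_n$ with $\ell=C/\sqrt n$, so that $\E|\tau_n-1|\leq C/n$.

Let $\mathcal F_j$ be generated by the spectra of $Y_j,\dots,Y_n$. The law of $Q$ is invariant under unitary conjugation, so the same is true of the law of $Y_j$ given $\mathcal F_j$. Moreover, $Y_{j-1}$ is the Schur complement of the last diagonal entry of $Y_j$. Taking traces, we find
\begin{equation}\label{Trace}
\tau_j-\tau_{j-1}=\frac1{j-1}\Big(\frac{(Y_j^2)_{jj}}{(Y_j)_{jj}}-\tau_j\Big).
\end{equation}

(i) Recall that $m_j=n-j+\frac12$, so that here $n-j=O(\sqrt n)$. Given $\mathcal F_j$, the entries $(Y_j)_{jj}$ and $(Y_j^2)_{jj}$ are weighted averages of the eigenvalues of $Y_j$ and of their squares. The weights are $E_i/\sum_hE_h$, with independent standard exponential variables $E_i$. Hence the bracket in \eqref{Trace} tends to $2t$ in $L^1$, uniformly in this range of $j$. Summing, we get $\tau_j=1-4m_js+o(n^{-1/2})$ in $L^1$.

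By Lindeberg's theorem, the conditional law of $\sqrt n\,((Y_j)_{jj}-\tau_j)$ given $\mathcal F_j$ converges in probability to the centred Gaussian law of variance $2t$. This variable is $\mathcal F_{j-1}$-measurable, so successive conditioning gives independent limits for distinct indices. Since $a_j=-\frac12\log(Y_j)_{jj}$ and $s=t/(2n)$, this proves (i).

(ii) Given $\mathcal F_j$, the bracket in \eqref{Trace} has expectation
\begin{equation*}
\E\Big[\frac{(Y_j^2)_{jj}-(Y_j)_{jj}^2}{(Y_j)_{jj}}\,\Big|\,\mathcal F_j\Big]\geq\frac1{4L}\cdot\frac{j}{j+1}\,V_j .
\end{equation*}
Thus $\E(\tau_j-\tau_{j-1})$ is always non-negative. For a small fixed $\delta>0$ and large $n$, it is at least $c/n$ when $j\geq(1-\delta)n$. Therefore
\begin{equation*}
2\,\E a_j\geq1-\E e^{-2a_j}=1-\E\tau_j\geq c\,(n-j)/n .
\end{equation*}
For $j<n$, concentration now shows that $a_j\geq cm_j/n$ outside an event of probability at most $2e^{-cm_j^2/n}$. This implies (ii), the case $j=n$ being trivial.
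\end{proof}

\begin{proof}[Proof of Theorem \ref{Universality}]
We compare $\gamma_n$ with $U(s)$. By Lemma \ref{Gaussian}, the Iwasawa vector of $U(s)$ also satisfies the conclusions of Lemma \ref{CLT}.

\emph{A comparison principle.} Fix $l$, and consider a sum over the subsets of $\{1,\dots,n\}$ of the form
\begin{equation}\label{Sum}
\sigma^l\sum_{|\mathcal A|=l}\E\Big[H_{\mathcal A}\big((2|a_j|/\sigma)_{j\in\mathcal A}\big)\prod_{j\in\mathcal A}\sech(2m_ja_j)\Big].
\end{equation}
Assume that the functions $H_{\mathcal A}$ are uniformly bounded, and that they are $C_r$-Lipschitz whenever $\max_{j\in\mathcal A}\sigma m_j\leq r$. We claim that the values of \eqref{Sum} for $\gamma_n$ and for $U(s)$ differ by $o(1)$.

By H\"older's inequality and Lemma \ref{CLT}(ii), each expectation is at most $C\prod_{j\in\mathcal A}e^{-c\sigma^2m_j^2/l}$ in modulus. The sets with $\max\sigma m_j>r$ thus contribute an amount which tends to zero as $r\to\infty$, uniformly in large $n$. There are $O(\sigma^{-l})$ other sets. For them, the two expectations differ by $o(1)$ uniformly, since Lemma \ref{CLT}(i) holds for arbitrary sequences of such sets. The claim follows.

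\emph{Expansion of the correlations.} Let $f$ be smooth with compact support. Put $\phi(\alpha)=f(\alpha/\sigma)$ on the unit circle and $\phi=0$ elsewhere, and let $\hat\phi(k)=\frac1{2\pi}\int\phi(\alpha)e^{ik\alpha}d\alpha$. By \eqref{Fourier} and \eqref{Pair},
\begin{equation*}
\int(1+z\phi)\psi_m\wedge(1+z\phi)\psi_p\,d\omega_x=\delta_{m,-p}\sgn(m)\cosh(2mx)+B_{mp}(x),
\end{equation*}
where
\begin{equation*}
B_{mp}(x)=z\,\hat\phi(m+p)\big(\sgn(m)e^{-2|mx|}-\sgn(p)e^{-2|px|}\big)+z^2\sum_{h\in\M}\sgn(h)e^{-2|hx|}\hat\phi(m-h)\hat\phi(p+h).
\end{equation*}
We have $|\hat\phi|\leq C\sigma$, and Parseval's identity gives $\sum_k(1+\sigma^2k^2)|\hat\phi(k)|^2\leq C\sigma$. Hence the coefficients of $z$ and $z^2$ in $B_{mp}/\sigma$ are uniformly bounded. They are also $C_r$-Lipschitz functions of $2|x|/\sigma$ when $\sigma|m|,\sigma|p|\leq r$.

Introduce anticommuting variables $(\xi_m)_{|m|<n}$ and the commuting elements
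\begin{equation*}
\mathsf C(x)=\sum_{m>0}\cosh(2mx)\,\xi_m\xi_{-m},\qquad\mathsf B(x)=\sum_{m>p}B_{mp}(x)\,\xi_m\xi_p .
\end{equation*}
Let $[\,\cdot\,]_{\mathcal A}$ denote the coefficient of $\prod_{j\in\mathcal A}\xi_{m_j}\xi_{-m_j}$. Expanding the determinant in \eqref{Formula} along pairs of variables gives
\begin{equation*}
\E\prod_{j=1}^N\big(1+z\phi(\theta_j)\big)=\frac1{n!}\int\Big[\prod_{j=1}^n\big(\mathsf C(x_j)+\mathsf B(x_j)\big)\Big]_{\{1,\dots,n\}}\nu(dx).
\end{equation*}
In a term with $l$ factors $\mathsf B$, the factors $\mathsf C$ supply the pairs $\xi_{m_j}\xi_{-m_j}$ for $j$ outside some set $\mathcal A$ of size $l$. For a given $\mathcal A$, there are $\binom nl(n-l)!=n!/l!$ such terms. They have the same integral, by the symmetry of $\nu$. Using \eqref{Even}, we arrive at
\begin{equation}\label{Expansion}
\E\prod_{j=1}^N\big(1+z\phi(\theta_j)\big)=\sum_{\mathcal A}\frac1{|\mathcal A|!}\,\E\Big\{\Big[\prod_{j\in\mathcal A}\mathsf B(a_j)\Big]_{\mathcal A}\prod_{j\in\mathcal A}\sech(2m_ja_j)\Big\}.
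\end{equation}

\emph{Conclusion.} Each $\mathsf B$ is divisible by $z$. The coefficient of $z^k$ in \eqref{Expansion} is therefore a sum of expressions \eqref{Sum} with $l\leq k$. This coefficient is $1/k!$ times the integral of $f^{\otimes k}$ against the $k$-th factorial moment measure of the rescaled angles. By the comparison principle and the proof of Corollary \ref{Limits}(i), it converges to the corresponding quantity for $\mathcal P$. By polarization, all the moments of all smooth compactly supported linear statistics converge. Those of $\mathcal P$ have finite exponential moments, by the Hadamard bound, and convergence in law follows.

Finally, in Corollary \ref{Moduli} we have $\mathbb P(\epsilon_j=0\mid a)=e^{-2m_j|a_j|}\sech(2m_ja_j)$. The first two moments of $\sigma\mathcal N$ are thus combinations, with bounded coefficients, of sums \eqref{Sum} with $l\leq2$. For $U(s)$, the mean of $\sigma\mathcal N$ tends to $2\sqrt{2/\pi}$ and its variance tends to zero. The same is then true for $\gamma_n$, and the theorem is proved.
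\end{proof}

\begin{thebibliography}{XKLOS22}

\bibitem[ACSS22]{ACSS} D.~Armentano, G.~Chinta, S.~Sahi and M.~Shub. Random and mean Lyapunov exponents for $\mathrm{GL}_n(\mathbb R)$. arXiv:2206.01091, 2022.

\bibitem[ADG26]{ADG} M.~Auer, N.~Demni and N.~Gilliers. Brownian motion on the complex general linear group and the non-compact Jacobi process. arXiv:2609.16708, 2026.

\bibitem[BDW23]{BDW} F.~Baudoin, N.~Demni and J.~Wang. Generalized stochastic areas, winding numbers, and hyperbolic Stiefel fibrations. \emph{Int. Math. Res. Not.}, 2023.

\bibitem[Bis11]{Bis} J.-M.~Bismut. \emph{Hypoelliptic Laplacian and Orbital Integrals}. Princeton University Press, 2011.

\bibitem[Clo82]{Clo} L.~Clozel. Changement de base pour les repr\'esentations temp\'er\'ees des groupes r\'eductifs r\'eels. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 15:45--115, 1982.

\bibitem[dB55]{dB} N.~G.~de Bruijn. On some multiple integrals involving determinants. \emph{J. Indian Math. Soc.}, 19:133--151, 1955.

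\bibitem[DS03]{DS} J.-P.~Dedieu and M.~Shub. On random and mean exponents for unitarily invariant probability measures on $\mathrm{GL}_n(\mathbb C)$. \emph{Ast\'erisque}, 287:1--18, 2003.

\bibitem[Ede97]{Ede} A.~Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. \emph{J. Multivariate Anal.}, 60:203--232, 1997.

\bibitem[Fau02]{Fau} F.~Faure. Propagating modes in a periodic wave guide in the semi-classical limit. \emph{J. Phys. A}, 35, 2002.

\bibitem[FJ78]{FJ} M.~Flensted-Jensen. Spherical functions on a real semisimple Lie group. A method of reduction to the complex case. \emph{J. Funct. Anal.}, 30:106--146, 1978.

\bibitem[FM09]{FM} P.~J.~Forrester and A.~Mays. Pfaffian point process for the Gaussian real generalised eigenvalue problem. arXiv:0910.2531, 2009.

\bibitem[Hel84]{Hel} S.~Helgason. \emph{Groups and Geometric Analysis}. Academic Press, 1984.

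\bibitem[KK16]{KK} M.~Kieburg and H.~K\"osters. Exact relation between singular value and eigenvalue statistics. arXiv:1601.02586, 2016.

\bibitem[Kos92]{Kos} E.~Kostlan. On the spectra of Gaussian matrices. \emph{Linear Algebra Appl.}, 162--164:385--388, 1992.

\bibitem[KVZ12]{KVZ} M.~Kieburg, J.~J.~M.~Verbaarschot and S.~Zafeiropoulos. Eigenvalue density of the non-Hermitian Wilson Dirac operator. \emph{Phys. Rev. Lett.}, 108:022001, 2012.

\bibitem[Lia04]{Liao} M.~Liao. \emph{L\'evy Processes in Lie Groups}. Cambridge University Press, 2004.

\bibitem[Mec19]{Mec} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem[NS06]{NS} A.~Nica and R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem[Rai00]{Rai2} E.~M.~Rains. Correlation functions for symmetrized increasing subsequences. arXiv:math/0006097, 2000.

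\bibitem[Rai03]{Rai1} E.~M.~Rains. Images of eigenvalue distributions under power maps. \emph{Probab. Theory Related Fields}, 125:522--538, 2003.

\bibitem[TW98]{TW} C.~A.~Tracy and H.~Widom. Correlation functions, cluster functions, and spacing distributions for random matrices. \emph{J. Stat. Phys.}, 92:809--835, 1998.

\bibitem[WW26]{WW} D.~Wang and T.~Wolfs. Invariant pseudo-unitary matrix ensembles and local statistics and conductance fluctuations of the DMPK ensemble. arXiv:2610.27532, 2026.

\bibitem[XKLOS22]{XKLOS} Z.~Xiao, K.~Kawabata, X.~Luo, T.~Ohtsuki and R.~Shindou. Level statistics of real eigenvalues in non-Hermitian systems. arXiv:2207.01826, 2022.

\end{thebibliography}
\end{document}
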